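# The geometric error in optimal control of elliptic surface PDEs with pointwise state bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We pose a linear-quadratic control problem with a pointwise bound on the state on an interpolating surface of degree $k$ and compare its exact solution with the solution on the smooth surface. The state equation is perturbed by $O(h^{k+1})$, but the optimal control is more sensitive. On polyhedra the error is $O(h^{4/3})$ in general and $O(h^{3/2})$ under uniform refinement, and for $k\ge2$ it is $O(h^k)$. We prove that all three orders are sharp for smooth data. The order $k+1$ is recovered if the bound is constant, or if it is transferred to the discrete surface by solving one elliptic equation. The upper bounds need no assumption on the active set.

## 1. Introduction

When a concentration on a membrane or an interface has to stay below a prescribed level $b$, the control is in practice computed on a triangulated surface $S_h$ in place of the true surface $S$. We ask how much this replacement alone changes the optimal control. This *geometric error* is what remains when the problem on $S_h$ is solved exactly, so richer finite element spaces on $S_h$ do not remove it.

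For the state equation the geometric error is $O(h^2)$ on polyhedra [7] and $O(h^{k+1})$ on surfaces of degree $k$ [6]. Hinze and Vierling [11] obtain the order $h^2$ on polyhedra under bounds on the control. Bounds on the state are treated by Ahmad Ali, Hinze and Kröner [1], whose best estimate for linear elements is $O(h|\log h|)$; see [5, 4] for the Euclidean case. The method of [1, 5] bounds the squared error of the control by a maximum norm error of the state equation. For the geometric error it yields $O(h^{(k+1)/2})$.

Griesse [10] proves Lipschitz stability under perturbations of the data, whereas a change of the surface perturbs the principal part of the operator. The preprint [13] states an abstract estimate that is linear in the $W^{1,p}$-error of the solution operator. Our lower bounds show that no estimate of that kind holds for the present problem with a general $b$, and we do not use it.

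We consider the problem of [1] with distributed, unconstrained controls and obtain the following orders for the control in $L^2$.

| Discrete surface | $b$ lifted by the closest point projection | $b$ constant, or transferred by an elliptic solve |
|---|---|---|
| quasi-uniform polyhedra | $h^{4/3}$ | $h^2$ |
| uniformly refined polyhedra | $h^{3/2}$ | $h^2$ |
| degree $k\ge2$ | $h^k$ | $h^{k+1}$ |

The middle column is sharp under a generic condition on $S$ and $b$ at one point. Every quasi-uniform family of polyhedra attains the order $4/3$ after some of its triangles are split into three. No such family does better than $3/2$ for all smooth data. For $k\ge2$ one order is lost on every quasi-uniform family. We also show that the control depends Hölder continuously on the metric in $L^\infty$, with optimal exponent $2/3$.

The exponent $4/3$ has a simple heuristic explanation. A metric error of size $h^2$ varying on a length $\ell$ acts like a ripple of height $h^2\ell$ in the bound. The state follows the ripple as long as its fourth derivative $h^2\ell^{-3}$ is smaller than the multiplier, and the control then changes by $h^2/\ell$. The worst case is $\ell\sim h^{2/3}$.

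Section 2 contains the optimization problem and a family of examples. Section 3 describes the discrete surfaces, and Section 4 provides two $L^1$-estimates. In Section 5 we pose the problem on $S_h$. The upper bounds are stated and proved in Section 6 and the lower bounds in Section 7.

## 2. The optimization problem

Let $S\subset\mathbb R^3$ be a smooth, closed, connected surface. We write $D$ for the covariant derivative, $B_r(x)$ for geodesic discs, $\|\cdot\|$ for the norm of $L^2(S)$ and $\mathcal M(S)$ for the Radon measures. Set
$$A=-\Delta_S+1,\qquad G=A^{-1},\qquad a(v,\varphi)=\int_S\langle Dv,D\varphi\rangle+v\varphi .$$
The operator $A:W^{1,s}\to W^{-1,s}$ is an isomorphism for $1<s<\infty$. We use the embeddings $W^{1,4}\subset C^0$ and $W^{1,4/3}\subset L^4$, which give $\mathcal M(S)\subset W^{-1,4/3}$ and $L^2\subset W^{-1,4}$.

Given $\alpha>0$, $y_0\in L^2(S)$ and $u_0,b\in C^\infty(S)$, we consider
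$$\min_{u\in L^2(S)}\ \frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{subject to}\quad y=Gu,\quad y\le b. \tag{2.1}$$
Since $G1=1$, every constant control below $\min b$ is a Slater point. By the multiplier rule for convex problems, cf. [3], the unique solution is characterized by the existence of $p\in W^{1,4/3}(S)$ and $\mu\in\mathcal M(S)$ with
$$Ap=y-y_0+\mu,\qquad p+\alpha(u-u_0)=0,\qquad \mu\ge0,\qquad z:=b-y\ge0,\qquad\int_Sz\,d\mu=0. \tag{2.2}$$

Positive constants $c,C$ may depend on $S$ and the data, and later on $k$ and the quasi-uniformity constant, but not on $h$.

The first lemma rests on the easy half of the regularity theory for the biharmonic obstacle problem [8, 2].

**Lemma 2.1.** *We have $z\in C^1(S)$ and $|Dz|^2\le Cz$.*

*Proof.* By (2.2), the function $s=\Delta_Sz=z-Ab+u$ lies in $W^{1,4/3}\subset L^4$, so $z\in C^1$. Moreover $\Delta_Ss-\mu/\alpha\in L^2$.

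Take isothermal coordinates on a disc, with conformal factor $\gamma$ and Euclidean Laplacian $\Delta_0$. Then
$$\Delta_0^2z=\Delta_0(\gamma s)=\gamma\mu/\alpha+f,\qquad f\in L^{4/3}.$$
Hence $z$ differs from $(8\pi\alpha)^{-1}(|x|^2\log|x|)*(\gamma\mu)$ by a function in $W^{4,4/3}_{\rm loc}\subset C^2$. The Hessian of $|x|^2\log|x|$ is bounded from above on bounded sets, and $\mu\ge0$. So the coordinate Hessian of $z$ is bounded from above on smaller discs. For a fixed small $t>0$ this gives
$$0\le z\big(x-t\,\partial z(x)\big)\le z(x)-\tfrac t2|\partial z(x)|^2 .$$
Finitely many such discs cover $S$. ∎

For the lower bounds we use solutions with a regular free boundary.

**Lemma 2.2.** *Let $\alpha,u_0,b$ be given, and let $B_R=B_R(x_0)$ with $R$ below the injectivity radius. There is $y_0\in C^\infty(S)$ such that $\{z=0\}=\overline{B_R}$, the function $Az$ is Lipschitz, and*
$$\mu\ge c\,\big(dS|_{B_R}+ds|_{\partial B_R}\big), \tag{2.3}$$
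*where $dS$ denotes area and $ds$ arc length.*

*Proof.* Let $t=\operatorname{dist}(\cdot,x_0)-R$. Define $z=0$ on $\overline{B_R}$ and $z=t^3-\Lambda t^4$ for small $t>0$, and extend $z$ smoothly and positively to the rest of $S$. Then $Az$ is Lipschitz and
$$\alpha A^2z+z=6\alpha\,ds|_{\partial B_R}+F\,1_{S\setminus B_R},$$
where $F$ is smooth up to $\partial B_R$. On $\partial B_R$ the function $F+24\alpha\Lambda$ does not depend on $\Lambda$. For large $\Lambda$ we can therefore extend $F$ smoothly to $S$ with $F<0$ on $\overline{B_R}$. Set
$$y=b-z,\qquad u=Ay,\qquad y_0=b+\alpha A(Ab-u_0)-F,\qquad \mu=6\alpha\,ds|_{\partial B_R}-F\,dS|_{B_R}.$$
Then (2.2) holds with $p=-\alpha(u-u_0)$. ∎

## 3. Discrete surfaces

Let $\nu$ be a unit normal of $S$, $W=-D\nu$ the shape operator, $\mathrm{II}$ the second fundamental form and $P$ the closest point projection. Let $T_h$ be a triangulation by flat triangles with vertices on $S$, whose union is mapped bijectively onto $S$ by $P$. We assume quasi-uniformity: each triangle has diameter at most $h$ and contains a disc of diameter $\gamma_0h$. Throughout, $h$ is small.

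As in [6], let $P_k$ be the Lagrange interpolant of $P$ of degree $k\ge1$ on the triangles, and let $S_h$ be its image. For $k=1$ this is the polyhedron itself. We write
$$S_h=\{x+\psi(x)\nu(x):x\in S\},\qquad\psi\in C^{0,1}(S),$$
and identify functions on $S_h$ and on $S$ by means of $P$. The sets $P(P_k(\tau))$, $\tau\in T_h$, are called *cells*. Let $\Theta_k(x)$ be the restriction of the symmetric form $\nu(x)\cdot D^{k+1}P(x)$ to $T_xS$, the derivatives of $P$ being taken in $\mathbb R^3$. In particular $\Theta_1=\mathrm{II}$.

**Lemma 3.1.** *On each cell,*
$$|D^j\psi|\le Ch^{k+1-j}\quad(0\le j\le k),\qquad D^{k+1}\psi=-\Theta_k+O(h),\qquad|D^{k+2}\psi|\le C .$$

*Proof.* On $\tau\in T_h$ put $\eta=P_k-P$. Then $|D^j\eta|\le Ch^{k+1-j}$ for $j\le k$, and $D^j\eta=-D^jP$ for $j>k$. With the signed distance $d$ and $\Phi=P\circ P_k$ we have
$$\psi\circ\Phi=d(P+\eta)=N\cdot\eta,\qquad N=\int_0^1\nabla d(P+t\eta)\,dt=\nu+O(h).$$
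The derivatives of $N$ and $\Phi$ are bounded. The plane of $\tau$ is $O(h)$-close to the tangent plane, and $D\Phi$ is $O(h)$-close to the inclusion of that plane. The product rule and the chain rule give the claim. ∎

The metric of $S_h$ is represented on $S$ by the endomorphism $g=(I-\psi W)^2+D\psi\otimes D\psi$. With $m=\sqrt{\det g}$ and $M=mg^{-1}-I$, the bilinear form of $S_h$ is
$$a_h(v,\varphi)=\int_S\langle(I+M)Dv,D\varphi\rangle+mv\varphi . \tag{3.1}$$
Let ${}^\circ$ denote the trace-free part. Since $M=-(g-I)^\circ$ up to terms quadratic in $g-I$, we have on each cell
$$|M|+|m-1|\le Ch^{k+1},\qquad M=(2\psi W-D\psi\otimes D\psi)^\circ+M_1,\qquad|M_1|+h|DM_1|\le Ch^{2k+2}. \tag{3.2}$$

Inside the cells we put $A_hv=-m^{-1}\operatorname{div}((I+M)Dv)+v$. We insert (3.2) and use $\operatorname{div}(D\psi\otimes D\psi)^\circ=\Delta_S\psi\,D\psi$ to get
$$(A_h-A)b=-\big\langle(2W^\circ-\Delta_S\psi\, I)Db,\,D\psi\big\rangle+O(h^{k+1}).$$
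By Lemma 3.1, $\Delta_S\psi=-\operatorname{tr}W+O(h)$ if $k=1$, and $\Delta_S\psi=O(h)$ if $k\ge2$. Hence
$$(A_h-A)b=-2\langle X,D\psi\rangle+O(h^{k+1}),\qquad X=\begin{cases}W\,Db,&k=1,\\ W^\circ Db,&k\ge2.\end{cases} \tag{3.3}$$

We call $x_0\in S$ *nondegenerate* if the $k$-linear form $\Theta_k(X,\cdot,\dots,\cdot)$ is not zero at $x_0$.

For $k=1$ this means $WDb\ne0$. Every closed surface has points where $W$ is invertible, and there only $Db\neq0$ is required. For $k\ge2$, write $S$ as the graph of $f$ over $T_{x_0}S$. Then $P(\xi,0)=(\eta,f(\eta))$ with $\eta+f(\eta)Df(\eta)=\xi$. So $\Theta_k(x_0)$ is $D^{k+1}f(0)$ plus terms involving only lower derivatives, and nondegeneracy holds for an open and dense set of jets of $(f,b)$.

The next lemma shows that (3.3) is positive on a fixed proportion of the area. The integration by parts in its proof is the cancellation used in [12, 14] to gain an order in consistency errors. Here it shows that both signs occur.

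**Lemma 3.2.** *Let $\omega\subset S$ be open, with $\overline\omega$ consisting of nondegenerate points. Let $N_h$ be the set of $x\in\omega$ such that $\overline{B_{\kappa h}(x)}$ lies in the interior of a cell and $(A_h-A)b>\kappa h^k$ on it. If $\kappa>0$ is small, then*
$$\liminf_{h\to0}|N_h\cap Z|\ge\kappa|Z|\quad\text{for every measurable }Z\subset\omega .$$

*Proof.* Let $f=\langle X,D\psi\rangle$. On cells $K$ meeting $\omega$, Lemma 3.1 gives
$$|f|+h|Df|\le Ch^k,\qquad|D^kf|\ge c,\qquad|D^{k+1}f|\le C.$$
Taylor's formula and the equivalence of norms on polynomials imply $\int_K|f|\ge c_0h^k|K|$ with some $c_0>0$.

For $0\le\chi\in C_c^1(\omega)$ we have $\int\chi f=-\int\psi\operatorname{div}(\chi X)=O(h^{k+1})$. Thus the negative part of $f$ satisfies $\liminf h^{-k}\int\chi f^-\ge\frac{c_0}2\int\chi$. Since $f^-\le Ch^k$, the sets $N_h'=\{f\le-c_0h^k/4\}$ satisfy $\liminf\int_{N_h'}\chi\ge c\int\chi$, with $c$ independent of $\chi$.

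The points within distance $\kappa h$ of a cell boundary fill a fraction at most $C\kappa$ of each cell. If $\kappa$ is small, all other points of $N_h'\cap\omega$ belong to $N_h$, by (3.3) and the bound on $Df$. Hence $\liminf\int_{N_h}\chi\ge\kappa\int\chi$ for small $\kappa$. Approximating $1_Z$ in $L^1$ finishes the proof. ∎

For polyhedra we also need the leading term of $\psi$.

**Lemma 3.3.** *Let $k=1$, and let $\xi$ be smooth local coordinates. For a cell $K$ let $\hat K$ be the straight coordinate triangle with the same vertices. Fix $\xi_0\in\hat K$, put $Q(\xi)=\frac12\mathrm{II}_{ij}(\xi_0)\xi^i\xi^j$, and let $\Psi=I_{\hat K}Q-Q$, where $I_{\hat K}$ is linear interpolation. Then $K$ and $\hat K$ differ by a set of area $O(h^3)$, and on $K\cap\hat K$*
$$\psi=\Psi+O(h^3),\qquad D\psi=D\Psi+O(h^2).$$

*Proof.* The edges of $K$ have bounded curvature and the same end points as those of $\hat K$. This gives the first claim. The height function of the plane containing the flat triangle extends $\psi|_K$ to $\hat K$, with bounded third derivatives. The difference of this extension and $\Psi$ vanishes at the vertices and has Hessian $O(h)$ by Lemma 3.1. The interpolation estimate gives the second claim. ∎

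## 4. Some $L^1$-estimates

In this section $\lambda\in\mathcal M(S)$ and $q=G\lambda$.

**Lemma 4.1.** *For $0<\ell\le1$ the function $\bar q=e^{-\ell^2A}q$ satisfies*
$$\|\bar q\|_{H^j}\le C\ell^{-j}\|q\|\quad(j=0,1,2),\qquad\|D(q-\bar q)\|_{L^1}\le C\ell\|\lambda\|_{\mathcal M},\qquad\|\bar q\|_{W^{3,1}}\le C\ell^{-1}\|\lambda\|_{\mathcal M}.$$
*In particular,*
$$\|Dq\|_{L^1}\le C\|q\|^{1/2}\|\lambda\|_{\mathcal M}^{1/2}. \tag{4.1}$$

*Proof.* The first estimate follows from the spectral theorem. The Gaussian bounds for the derivatives of the heat kernel on a closed manifold give $\|e^{-tA}\lambda\|_{W^{j,1}}\le Ct^{-j/2}\|\lambda\|_{\mathcal M}$ for $t>0$. We apply this to
$$q-\bar q=\int_0^{\ell^2}e^{-tA}\lambda\,dt,\qquad\bar q=\int_{\ell^2}^\infty e^{-tA}\lambda\,dt$$
and obtain the other two estimates. For (4.1) take $\ell^2=c\|q\|/\|\lambda\|_{\mathcal M}$, which is at most $1$ if $c$ is small. ∎

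**Lemma 4.2.** *If $\rho>0$ and $\|\rho\|_{C^{0,1}(S)}\le L$, then*
$$\int_S\rho|Dq|\le C(L)\Big(\|q\|_{L^1}+\int_S\rho^2\,d|\lambda|\Big).$$

*Proof.* We first show that for $r\le r_0(S)$
$$r\int_{B_r(x)}|Dq|\le C\int_{B_{2r}(x)}|q|+Cr^2|\lambda|(B_{2r}(x)). \tag{4.2}$$
Let $B=B_{2r}(x)$ and $\lambda_1=(\lambda-q\,dS)|_B$. In isothermal coordinates put $v=-\frac1{2\pi}\int\log(|\cdot-\xi|/r)\,d\lambda_1(\xi)$. Then
$$\|v\|_{L^1(B)}+r\|Dv\|_{L^1(B)}\le Cr^2|\lambda_1|(B).$$
The function $q-v$ is harmonic in $B$, so $r\|D(q-v)\|_{L^1(B_r(x))}\le C\|q-v\|_{L^1(B)}$. This proves (4.2).

After multiplying $\rho$ by a constant we may assume that $\rho\le r_0$ and that its Lipschitz constant is at most $1/4$. Then $\rho$ is comparable to $\rho(x)$ on $B_{2\rho(x)}(x)$, and $x\in B_{\rho(\xi)/2}(\xi)$ implies $\xi\in B_{\rho(x)}(x)$. Take $r=\rho(x)$ in (4.2), multiply by $\rho(x)^{-2}$, integrate over $x$ and apply Fubini's theorem. ∎

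## 5. The optimization problem on the discrete surface

In this section $a_h$ is any form (3.1) with a measurable function $m$ and a measurable symmetric $M$ satisfying
$$|M|+|m-1|\le\varepsilon,$$
where $\varepsilon>0$ is small. For $S_h$ we may take $\varepsilon=Ch^{k+1}$. By a Neumann series, the operator $W^{1,s}\to W^{-1,s}$ induced by $a_h$ is invertible for $s=4$ and $s=4/3$, and its inverse differs from $G$ by $O(\varepsilon)$ in norm.

For $f\in L^2$ define $G_hf\in W^{1,4}$ by $a_h(G_hf,\varphi)=\int_Smf\varphi$ for all $\varphi\in W^{1,4/3}$. This is the exact solution operator on $S_h$. We consider
$$\min_{u_h\in L^2(S)}\ \frac12\int_Sm(y_h-y_0)^2+\frac\alpha2\int_Sm(u_h-u_0)^2\quad\text{subject to}\quad y_h=G_hu_h,\quad y_h\le b_h, \tag{5.1}$$
with one of the two choices
$$b_h=b\quad(\text{lifted bound}),\qquad b_h=G_h(Ab)\quad(\text{transferred bound}).$$
They coincide if $b$ is constant. In both cases $\|b-b_h\|_{W^{1,4}}\le C\varepsilon$.

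Since $G_h1=1$, Slater's condition holds. So the unique solution of (5.1) has multipliers $p_h\in W^{1,4/3}$ and $0\le\mu_h\in\mathcal M(S)$ with
$$\begin{gathered}a_h(v,p_h)=\int_Sm(y_h-y_0)v+\int_Sv\,d\mu_h\qquad\forall v\in W^{1,4},\\ p_h+\alpha(u_h-u_0)=0,\qquad z_h:=b_h-y_h\ge0,\qquad\int_Sz_h\,d\mu_h=0.\end{gathered} \tag{5.2}$$
From now on we write
$$w=u-u_h,\qquad\delta=\|w\|,\qquad\lambda=\mu_h-\mu,\qquad q=G\lambda,\qquad E=\int_Sz\,d\mu_h+\int_Sz_h\,d\mu\ \ge0 .$$

**Lemma 5.1.** *We have $\|u_h\|+\|\lambda\|_{\mathcal M}+\|q\|_{W^{1,4/3}}\le C$ and*
$$\|y-y_h\|_{W^{1,4}}+\|q\|\le C(\delta+\varepsilon),\qquad\alpha\delta^2\le\int_Swq+C\varepsilon\delta. \tag{5.3}$$

*Proof.* Comparison with the constant control $\min b_h$ bounds $u_h$, $y_h$ and $p_h$ in $L^2$. Taking $v=1$ in (5.2) bounds $\mu_h(S)$, and hence $\lambda$ and $q$. The estimate for the inverse operators now gives
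$$\|y_h-Gu_h\|_{W^{1,4}}+\|p_h-G(y_h-y_0+\mu_h)\|\le C\varepsilon .$$
Since $p_h-p=\alpha w$, it follows that $\|q-\alpha w-G^2w\|\le C\varepsilon$. These two estimates imply (5.3). ∎

The next lemma shows that only the gradient of the bound can cause a loss of order.

**Lemma 5.2.** *Let $\mathcal I=\int_S\langle MDb,Dq\rangle$. For the lifted bound,*
$$\delta^2+E\le C\big(\varepsilon^2+|\mathcal I|\big).$$
*For the transferred bound, $\delta^2+E\le C\varepsilon^2$.*

*Proof.* For $f\in L^2$ we test the equations for $Gf$ and $G_hf$ with $q$. This gives
$$\int_Sfq=\int_SGf\,d\lambda=\int_SG_hf\,d\lambda+\int_S\langle MDG_hf,Dq\rangle+O(\varepsilon)\|f\|\|q\|. \tag{5.4}$$
We use the first equality for $u$ and the second for $u_h$. In the term containing $M$ we replace $y_h$ by $y=b-z$, which costs at most
$$\varepsilon\|y-y_h\|_{W^{1,4}}\|q\|_{W^{1,4/3}}\le C\varepsilon(\delta+\varepsilon).$$
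We have $y-y_h=(b-b_h)+(z_h-z)$, and $\int(z_h-z)\,d\lambda=-E$ by complementarity. Therefore
$$\int_Swq+E=\Big(\int_S(b-b_h)\,d\lambda-\mathcal I\Big)+\int_S\langle MDz,Dq\rangle+O\big(\varepsilon(\delta+\varepsilon)\big). \tag{5.5}$$
For the lifted bound the bracket equals $-\mathcal I$. For the transferred bound it is $O(\varepsilon(\delta+\varepsilon))$, by (5.4) with $f=Ab$ and $\|b-b_h\|_{W^{1,4}}\le C\varepsilon$.

By Lemma 2.1 the weight $\rho=\sqrt{z+\varepsilon}$ is Lipschitz uniformly in $\varepsilon$, and $|Dz|\le C\rho$. Lemma 4.2 and $\int z\,d\mu=0$ yield
$$\Big|\int_S\langle MDz,Dq\rangle\Big|\le C\varepsilon\Big(\|q\|+\int_S(z+\varepsilon)\,d(\mu+\mu_h)\Big)\le C\varepsilon(\delta+\varepsilon+E).$$
We insert this and (5.3) into (5.5), absorb $C\varepsilon E$ on the left and apply Young's inequality. ∎

## 6. Error estimates

We begin with arbitrary perturbations of the coefficients.

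**Theorem 6.1.** *In the setting of Section 5, the lifted bound gives*
$$\|u-u_h\|+\|y-y_h\|_{W^{1,4}}+E^{1/2}\le C\big(\varepsilon+\|MDb\|_{L^\infty}^{2/3}\big)\le C\varepsilon^{2/3}.$$
*For the transferred bound the left-hand side is at most $C\varepsilon$.*

*Proof.* By (4.1) and Lemma 5.1, $|\mathcal I|\le C\|MDb\|_{L^\infty}(\delta+\varepsilon)^{1/2}$. Now use Lemma 5.2, Young's inequality with exponents $4/3$ and $4$, and (5.3). ∎

A family of polyhedra is called *uniformly refined* if it arises from one fixed, sufficiently fine inscribed polyhedron by dividing each face into $n^2$ congruent triangles and projecting the nodes to $S$. Then $h\sim1/n$.

**Theorem 6.2.** *Let $u$ solve (2.1) and let $u_h$ solve (5.1) on $S_h$. Then $\|u-u_h\|+\|y-y_h\|_{W^{1,4}}$ is at most*

1. *$Ch^{4/3}$ for the lifted bound and $k=1$;*
2. *$Ch^{3/2}$ for the lifted bound, $k=1$ and a uniformly refined family;*
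3. *$Ch^k$ for the lifted bound and $k\ge2$;*
4. *$Ch^{k+1}$ for the transferred bound, and in particular for constant $b$, for every $k\ge1$.*

*Proof.* Assertions 1 and 4 follow from Theorem 6.1. For assertion 3, (3.2) gives $MDb=2\psi W^\circ Db+O(h^{2k})$. The first summand is Lipschitz on $S$, so integration by parts yields $|\mathcal I|\le C(h^k\|q\|+h^{2k})$. Lemma 5.2 and (5.3) give the claim.

In the same way, assertion 2 follows once we show
$$|\mathcal I|\le C\big(h^{3/2}\|q\|+h^3\big). \tag{6.1}$$
Let $\bar q$ be as in Lemma 4.1 with $\ell=h$. Replacing $q$ by $\bar q$ changes $\mathcal I$ by $O(h^3)$.

Parametrize a face of the fixed polyhedron affinely over the unit triangle $\hat T$ and compose with $P$. In these coordinates $\xi$ the nodes are the points of $n^{-1}\mathbb Z^2\cap\hat T$. We have to estimate $\int_{\hat T}V\cdot\partial\bar q\,d\xi$, where $V$ is the coordinate vector of $MDb$ multiplied by the area density.

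The interpolation error of a quadratic polynomial on a uniform grid is periodic. Hence (3.2) and Lemma 3.3, applied at each point with $\xi_0=\xi$, give
$$V(\xi)=n^{-2}\sum_jf_j(n\xi)V_j(\xi)+O(h^3)$$
outside a set of area $O(h)$. The sum is finite, the $V_j$ are fixed smooth vector fields, and the $f_j$ are fixed bounded $\mathbb Z^2$-periodic functions.

Choose $\chi\in C_c^\infty(\operatorname{int}\hat T)$ with $|\partial^i\chi|\le Ch^{-i}$ and $\chi=1$ outside a boundary strip $\Sigma$ of area $O(h)$. Write $f_j=\bar f_j+\Delta_0\theta_j$, where $\bar f_j$ is the mean value and $\theta_j\in H^2_{\rm loc}$ is periodic and bounded. Since $|V|\le Ch^2$ everywhere,
$$V=n^{-2}\chi\sum_j\big(\bar f_j+(\Delta_0\theta_j)(n\xi)\big)V_j+\tilde V,\qquad\|\tilde V\|_{L^2}\le Ch^{5/2}.$$

We estimate the three parts with Lemma 4.1. The remainder $\tilde V$ contributes at most $Ch^{5/2}\|\bar q\|_{H^1}\le Ch^{3/2}\|q\|$. Each mean value contributes at most
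$$Ch^2\|\operatorname{div}(\chi V_j)\|_{L^2}\|\bar q\|\le Ch^{3/2}\|q\|.$$
In the oscillating terms we integrate by parts twice and obtain
$$\begin{aligned}n^{-4}\Big|\int_{\hat T}\theta_j(n\xi)\,\Delta_0(\chi V_j\cdot\partial\bar q)\,d\xi\Big|&\le Ch^4\Big(\|\bar q\|_{W^{3,1}}+|\Sigma|^{1/2}\big(h^{-1}\|\bar q\|_{H^2}+h^{-2}\|\bar q\|_{H^1}\big)\Big)\\&\le C\big(h^3+h^{3/2}\|q\|\big).\end{aligned}$$
Summation over the faces proves (6.1). ∎

## 7. Sharpness of the error estimates

In this section $b_h=b$ and $x_0$ is a nondegenerate point. Fix $R_0$ below the injectivity radius such that the closure of $\omega=B_{R_0}(x_0)$ consists of nondegenerate points. For $0<R<R_0$ we consider (2.1) with the smooth desired state of Lemma 2.2, which does not depend on the triangulations.

**Theorem 7.1.** *Let $(T_h)$ be any quasi-uniform sequence of triangulations with $h\to0$.*

1. *Let $k=1$ and $0<R<R_0$. For all small $h$ one can split some (possibly none) of the triangles of $T_h$ into three, by new nodes on $S$, so that the new sequence is quasi-uniform and satisfies $\|u-u_h\|\ge ch^{4/3}$.*
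2. *Let $k=1$. For almost every $R\in(0,R_0)$, the sequence $(T_h)$ itself satisfies $\limsup_{h\to0}h^{-3/2}\|u-u_h\|>0$.*
3. *Let $k\ge2$ and $0<R<R_0$. Then $\|u-u_h\|\ge ch^k$ for all small $h$.*

The proof uses two local lemmas. The first says that where $A_hb>u$, either the control changes or the state detaches from the bound.

**Lemma 7.2.** *Let the closure of $B=B_r(x)$ lie in the interior of a cell, and let $A_hb-u\ge t>0$ in $B$. Then*
$$\|w\|_{L^2(B)}+\|q\|_{L^2(B)}\ge c\,r\min\{t,\ \mu(B_{r/4}(x))\}.$$

*Proof.* The coefficients of $A_h$ are smooth in the cell. So $z_h\in H^2(B)$ and
$$A_hz_h=A_hb-u+w\ge t-|w|.$$
The function $v=(r^2-\operatorname{dist}(\cdot,x)^2)/8$ satisfies $A_hv=\frac12+O(h)\le1$. Thus $A_h(tv-z_h)\le|w|$ in $B$ and $tv-z_h\le0$ on $\partial B$. Aleksandrov's maximum principle [9, Theorem 9.1] in dimension two gives
$$tv-z_h\le Cr\|w\|_{L^2(B)}\quad\text{in }B.$$

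Hence either $\|w\|_{L^2(B)}\ge crt$, or $z_h>0$ in $B_{r/2}(x)$. In the second case $\mu_h(B_{r/2}(x))=0$. Take a cutoff function $0\le\zeta\in C_c^\infty(B_{r/2}(x))$ with $\zeta=1$ on $B_{r/4}(x)$ and $|A\zeta|\le Cr^{-2}$. Then
$$\mu(B_{r/4}(x))\le-\int_S\zeta\,d\lambda=-\int_SqA\zeta\le Cr^{-1}\|q\|_{L^2(B)}.\qquad∎$$

**Lemma 7.3.** *Let $k=1$. A triangle whose cell $K$ lies in $\omega$ can be split by a new node on $S$ into three triangles, with inradii at least $ch$, such that the new coefficient $M^*$ equals $M$ outside $K$ and*
$$\Big|\int_K(M^*-M)Db\Big|\ge ch^4 .$$
*The vector field is integrated componentwise in a fixed chart around $\overline\omega$.*

*Proof.* Changing the chart alters the integral by an invertible linear map with uniform bounds and a term $O(h^5)$. We may therefore use normal coordinates centred at a vertex of $K$ and freeze $W$ and $Db$ there.

Let $\hat K$ and $\Psi$ be as in Lemma 3.3, and let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $\hat K$. As new node we admit any point $\xi^*$ with $\beta_i(\xi^*)\ge1/4$ for all $i$. The new triangles then have inradii at least $ch$, and their cells tile $K$.

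Let $\varphi$ be the hat function of $\xi^*$ on $\hat K$ and $s=\Psi(\xi^*)$. After the splitting, $\Psi$ is replaced by $\Psi-s\varphi$. Since $\varphi=0$ on $\partial\hat K$ and $D^2\Psi=-W$,
$$\int_{\hat K}D\Psi\otimes D\varphi=W\int_{\hat K}\varphi .$$
Consequently the terms linear in $s$ cancel when we integrate (3.2), and Lemma 3.3 gives
$$\int_K(M^*-M)=-Z+O(h^5),\qquad Z=s^2\Big(\int_{\hat K}D\varphi\otimes D\varphi\Big)^\circ=s^2|\hat K|\Big(\sum_{i=1}^3\frac{D\beta_i\otimes D\beta_i}{\beta_i(\xi^*)}\Big)^\circ .$$

The three tensors $D\beta_i\otimes D\beta_i$ are linearly independent. So the last sum is a multiple of the identity for at most one $\xi^*$. Moreover $\Psi$ is a nonzero polynomial, because $W\neq0$. Therefore $\max_{\xi^*}|Z|>0$.

This maximum is continuous in $(\hat K,W)$ and homogeneous of degree four under dilations of $\hat K$. The pairs $(h^{-1}\hat K,W)$ range in a compact set of nondegenerate triangles and nonzero matrices. Hence $|Z|\ge ch^4$ for a suitable $\xi^*$. A symmetric trace-free $2\times2$ matrix is a multiple of a reflection, so $|Z\,Db|\ge ch^4|Db|\ge ch^4$. ∎

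*Proof of Theorem 7.1.* **Assertion 1.** Let $(x^1,x^2)$ be the fixed chart. Choose $\chi\in C_c^\infty(B_R)$ with $\chi=1$ on a coordinate square. For a constant $L\ge1$ to be fixed below, put
$$\ell=Lh^{2/3},\qquad\phi_i=\chi\sin(x^i/\ell),\quad i=1,2 .$$
The constants in this part do not depend on $L$, provided $h\le h_0(L)$.

Pick a point $x_K$ in each cell $K$ contained in the square. Splitting $K$ as in Lemma 7.3 changes $\int_S\langle MDb,D\phi_i\rangle$ by
$$\ell^{-1}\cos(x_K^i/\ell)\int_K\big((M^*-M)Db\big)^i+O(h^5\ell^{-2}).$$
Since $h\ll\ell\ll1$, at least $ch^{-2}$ of these cells satisfy $|\cos(x_K^i/\ell)|\ge1/2$ for both $i$. For each of them the change has modulus at least $ch^4/\ell$ for some $i$. For at least a quarter of them the index $i$ and the sign of the change agree. Splitting exactly those cells changes the integral by at least $ch^2/\ell$. So either the original or the split triangulation satisfies
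$$\Big|\int_S\langle MDb,D\phi\rangle\Big|\ge ch^2/\ell \tag{7.1}$$
with $\phi=\phi_1$ or $\phi=\phi_2$. We keep this triangulation. Its quasi-uniformity constant is independent of $L$.

On $B_R$ we have $y=b$ and $y-y_h=z_h$. Testing the two state equations with $\phi$ gives
$$\int_S\langle MDb,D\phi\rangle=-\int_Sw\phi+\int_Sz_hA\phi+\int_S\langle MD(y-y_h),D\phi\rangle+\int_S(m-1)(u_h-y_h)\phi .$$
By (2.3) and Theorem 6.1,
$$\int_{B_R}z_h\le CE\le Ch^{8/3},\qquad\|D(y-y_h)\|\le Ch^{4/3}.$$
Since $z_h\ge0$ and $|D^j\phi|\le C\ell^{-j}$, we deduce from (7.1) that
$$cL^{-1}h^{4/3}\le C\delta+CL^{-2}h^{4/3}+Ch^2 .$$
We fix $L$ large and then take $h$ small.

**Assertion 2.** Let $N_h$ be as in Lemma 3.2. Let $\mathcal R$ be the set of radii $R\in(0,R_0)$ for which the length of $N_h\cap\partial B_R$ tends to zero, and let $Z=\bigcup_{R\in\mathcal R}\partial B_R$. The coarea formula and dominated convergence give $|N_h\cap Z|\to0$. By Lemma 3.2, $\mathcal R$ is a null set.

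Fix $R\notin\mathcal R$ and pass to a subsequence on which this length is at least $c$. Let $r=\kappa'h$ with $0<\kappa'\le\kappa$. The function $Az$ is Lipschitz and vanishes on $\partial B_R$. So for $x\in N_h\cap\partial B_R$ and a fixed small $\kappa'$ we have
$$A_hb-u=(A_h-A)b+Az\ge\kappa h-Cr\ge\kappa h/2\quad\text{in }B_r(x).$$
Also $\mu(B_{r/4}(x))\ge ch$ by (2.3). We can choose at least $c/h$ such discs that are pairwise disjoint. Squaring the estimate of Lemma 7.2 and summing gives
$$\delta^2+\|q\|^2\ge ch^{-1}h^4=ch^3 .$$
Since $\|q\|\le C(\delta+h^2)$ by (5.3), we obtain $\delta\ge ch^{3/2}$ along the subsequence.

**Assertion 3.** By Lemma 3.2, $|N_h\cap B_{R/2}|\ge c$ for small $h$. So this set contains the centres of at least $ch^{-2}$ disjoint discs of radius $r=\kappa h$. On each of them $u=Ab$, hence $A_hb-u\ge\kappa h^k$. By (2.3), the concentric disc of radius $r/4$ has $\mu$-measure at least $ch^2\ge ch^k$. Lemma 7.2 gives
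$$\delta^2+\|q\|^2\ge ch^{-2}h^{2k+2}=ch^{2k},$$
and $\|q\|\le C(\delta+h^{k+1})$ finishes the proof. ∎

**Corollary 7.4.** *On every smooth closed connected surface in $\mathbb R^3$ there are smooth data for which the bound $C\varepsilon^{2/3}$ in Theorem 6.1 cannot be replaced by $o(\varepsilon^{2/3})$.*

*Proof.* Choose $b$ with $Db\ne0$ at a point of positive Gauss curvature, and apply assertion 1 of Theorem 7.1 with $\varepsilon=Ch^2$. ∎

**Remark 7.5.** For $k\ge2$ some condition on the surface is necessary in Theorem 7.1. On a round sphere $W^\circ=0$, so $|M|\le Ch^{2k}$ by (3.2). Theorem 6.1 then gives the order $\min\{k+1,4k/3\}$ for every smooth lifted bound.

## References

1. A. Ahmad Ali, M. Hinze, H. Kröner, *Optimal control of elliptic surface PDEs with pointwise bounds on the state*, arXiv:1606.03025.
2. L. A. Caffarelli, A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 6 (1979), 151–184.
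3. E. Casas, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim. 24 (1986), 1309–1318.
4. E. Casas, M. Mateos, B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), 803–822.
5. K. Deckelnick, M. Hinze, *Convergence of a finite element approximation to a state-constrained elliptic control problem*, SIAM J. Numer. Anal. 45 (2007), 1937–1953.
6. A. Demlow, *Higher-order finite element methods and pointwise error estimates for elliptic problems on surfaces*, SIAM J. Numer. Anal. 47 (2009), 805–827.
7. G. Dziuk, *Finite elements for the Beltrami operator on arbitrary surfaces*, Lecture Notes in Math. 1357, Springer, 1988, 142–155.
8. J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. 9 (1973), 91–103.
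9. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 1998.
10. R. Griesse, *Lipschitz stability of solutions to some state-constrained elliptic optimal control problems*, Z. Anal. Anwend. 25 (2006), 435–455.
11. M. Hinze, M. Vierling, *Optimal control of the Laplace–Beltrami operator on compact surfaces: concept and numerical treatment*, arXiv:1101.1385.
12. K. Larsson, M. G. Larson, *A continuous/discontinuous Galerkin method and a priori error estimates for the biharmonic problem on surfaces*, Math. Comp. 86 (2017), 2613–2649.
13. M. Vierling, *An optimal order error estimate for the variational discretization of optimal control problems in the presence of pointwise control and state constraints*, arXiv:1003.1884.
14. S. Wu, H. Zhou, *Stabilized Morley FEM for surface Stokes in stream-function formulation: optimal convergence via a new geometric estimate*, arXiv:2607.26664.
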